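# Underconfidence Need Not Be Self-Limiting: Worst-Case Losses from Misguided Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a myopic Bayesian can lose by underestimating his ability in the model of Heidhues, Kőszegi and Strack (2018), with bounded actions and fundamentals and log-concave noise. If the bias lowers his output forecasts by at most $\Delta$, there is a unique stable belief, and acting on it costs less than $\Delta$ per period. We show that he need not end up there. For every noise distribution the model allows, including the normal, we construct a technology under which, with probability close to one, he switches between two theories forever. We then determine the worst case, over technologies and priors, of the lower limit of his average loss. It lies between $(\Delta+\Delta^*)/3$ and $\Delta+\Delta^*$, where $\Delta^*$ is the disappointment with the same Kullback-Leibler cost as a pleasant surprise of size $\Delta$. It equals $\Delta$ for normal noise, its supremum over symmetric noise is $2\Delta$, and it grows like $\Delta^2$ for normal noise with exponential setbacks. Underconfidence can therefore cost an arbitrarily large multiple of $\Delta$, in an environment where equal overconfidence is almost free.

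## 1 Introduction

A person who misjudges his own ability also misreads his circumstances, because he needs some explanation for the results he sees. Heidhues, Kőszegi and Strack (2018, henceforth HKS) show that the sign of the misjudgment matters. An overconfident agent blames his environment, reacts in a way that lowers output, and blames it further. His beliefs converge, and his loss can be any multiple of his bias. An underconfident agent credits his environment and also reacts badly, but the poor results temper his optimism. HKS conclude that underconfidence is self-limiting and does little harm.

Their evidence for this conclusion is a bound on the loss at the stable belief, the point belief whose recommended action produces the output it predicts. They derive the bound for one family of technologies, and they assume that the underconfident agent's beliefs converge. In this paper, we ask how far the conclusion extends when convergence is not assumed.

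Section 2 presents the model. The agent is myopic, actions and fundamentals lie in bounded intervals, and his bias lowers his forecasts by at most $\Delta$. At the stable belief, the conclusion of HKS holds for every technology: the belief is unique, and its cost is below $\Delta$ (Proposition 1).

In Section 3, we show that the stable belief can be a poor prediction of behavior. For any noise distribution in the model, we construct a technology that meets every requirement of HKS's convergence theorem except the direction of the bias. With probability close to one, the agent moves back and forth forever between a modest and a rosy theory of his environment (Theorem 1). Each theory recommends the action that discredits it. In the same environment, an overconfident agent behaves almost optimally.

Section 4 limits the damage. Let $\Delta^*$ be the output shortfall that counts as heavily against a theory as an output surplus of $\Delta$. Whether or not beliefs converge, the long-run average loss is at most $\Delta+\Delta^*$ (Theorem 2). We also identify two cases in which the bound of HKS survives. With normal noise it holds for the lower limit of the average loss (Proposition 2). For their symmetric loss-function technology it holds because beliefs do converge (Proposition 3).

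In Section 5, we combine the two sides (Theorem 3). For every noise distribution, $\Delta+\Delta^*$ is the worst-case loss up to a factor of three. The worst case is exactly $\Delta$ under normal noise, and its supremum over symmetric noise is exactly $2\Delta$. If output is subject to normal noise and exponential setbacks, the worst case grows quadratically in $\Delta$. The harm from underconfidence thus depends on the skewness of luck, which plays no role in the stable belief.

Section 6 discusses related work, and Section 7 concludes. All proofs are in the Appendix. We cite results of HKS by their numbers in the version of April 21, 2017.

## 2 Learning Environment

### 2.1 Setup

In period $t=1,2,\dots$, the agent chooses $e_t\in[\underline e,\overline e]$ and observes
$$q_t=Q(e_t,A,\Phi)+\epsilon_t .$$
Here $A$ is his ability and $\Phi$ is an interior point of $I=[\underline\phi,\overline\phi]$. Both intervals are bounded. The agent is certain that his ability is $\tilde a=A-\Delta$, where $\Delta>0$. His prior $\pi_0$ on the fundamental has a continuous positive density on $I$, and $\pi_t$ is his posterior after $t$ periods. He chooses $e_t$ to maximize $\int Q(e,\tilde a,\phi)\,d\pi_{t-1}(\phi)$. Probabilities are conditional on $\Phi$.

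The *forecast error* of fundamental $\phi$ at action $e$ is
$$r(e,\phi)=Q(e,\tilde a,\phi)-Q(e,A,\Phi).$$
A positive error means disappointment, and a negative one means a pleasant surprise.

**Assumption 1 (Noise).** The $\epsilon_t$ are i.i.d. with mean zero and a positive density $f$. The function $\log f$ is twice continuously differentiable, and $-\kappa\le(\log f)''<0$ for some finite $\kappa$.

**Assumption 2 (Technology).** $Q$ is twice continuously differentiable, and:

(i) $Q_{ee}<0$ and $Q_e(\underline e,a,\phi)>0>Q_e(\overline e,a,\phi)$;

(ii) $0<Q_a\le1$ and $Q_\phi>0$;

(iii) $Q_{e\phi}>0\ge Q_{ea}$;

(iv) for every $e$, the function $r(e,\cdot)$ has a zero in the interior of $I$.

These are the conditions under which HKS prove convergence for an overconfident agent with a unique stable belief. Their remaining bounds on derivatives follow from compactness, and $Q_a\le1$ fixes the unit of ability. We maintain both assumptions throughout.

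The *loss* from action $e$, and the average loss, are
$$\ell(e)=\max_{e'}Q(e',A,\Phi)-Q(e,A,\Phi),\qquad \Lambda_T=\frac1T\sum_{t=1}^T\ell(e_t).$$

### 2.2 Preliminaries

Let $e^*(\phi)$ maximize $Q(\cdot,\tilde a,\phi)$. A *stable belief* is a point mass on a fundamental $\phi_\infty$ with $r(e^*(\phi_\infty),\phi_\infty)=0$. The first result extends HKS's Proposition 7 to general technologies.

**Proposition 1.** *There is a unique stable belief. It satisfies $\phi_\infty>\Phi$ and $\ell(e^*(\phi_\infty))<\Delta$.*

The noise distribution matters once the agent must compare theories that make errors of different signs. The expected log-likelihood cost of a forecast error $x$ is
$$D(x)=\mathbb E[\log f(\epsilon_t)-\log f(\epsilon_t-x)].$$
This function is strictly convex, with $D(0)=D'(0)=0$ and $D''\le\kappa$ (HKS, Lemma 1). We define $\Delta^*>0$ by
$$D(\Delta^*)=D(-\Delta).$$
Symmetric noise gives $\Delta^*=\Delta$. If bad luck is easier to believe in than good luck, $\Delta^*$ can be much larger.

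## 3 Perpetual Vacillation

### 3.1 Two Theories

Fix $\lambda>\Delta$. Let $e\in[0,1]$ be effort, let $I=[-2\Delta,\lambda+2\Delta]$, and consider
$$Q(e,a,\phi)=a+\phi-(1-e)S(\phi)-\theta e-c(e). \tag{1}$$
Of the opportunity $\phi$, the part $S(\phi)$ can be captured only through effort. We take $S$ to be a smooth approximation of
$$S_0(\phi)=\min\{\max\{\phi,0\},\lambda\}.$$
The unit cost $\theta$ is slightly below $\lambda$, and $c$ is a small convex cost. The true fundamental is near zero, so effort is wasted.

For a heuristic account, set $S=S_0$, $c=0$ and $\Phi=0$, and let the agent either idle or work. Two kinds of theory then compete.

| Theory | Error when idle | Error when working | Recommendation |
|---|---|---|---|
| Modest: $\phi=\Delta$ | $-\Delta$ | $0$ | idle |
| Rosy: $\phi=\lambda+\Delta+y$, $\lvert y\rvert\le\Delta$ | $y$ | $y+\lambda$ | work |

An idle agent is pleasantly surprised. A moderately better fundamental cannot explain this, since its benefits require effort. He therefore moves to a rosy theory and starts working. The results disappoint him, which favors the modest theory and makes him idle again. The stable belief lies between the two theories and recommends partial effort. But it fits neither idle nor working periods, and these are the periods he has seen.

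Suppose he has worked in a share $b$ of periods. The best rosy theory then beats the modest one by
$$G(b)=(1-b)D(-\Delta)-\min_{|y|\le\Delta}\big[(1-b)D(y)+bD(y+\lambda)\big]. \tag{2}$$
The function $G$ is continuous and convex, with $G(0)=D(-\Delta)>0$ and $G(1)=-D(\lambda-\Delta)<0$. It therefore has a unique zero $\beta=\beta(\lambda)\in(0,1)$, and it is positive to the left of $\beta$ and negative to the right. The share of working periods is pushed toward $\beta$, and each such period costs about $\lambda$.

### 3.2 The Formal Result

The lower frequency of a set of actions is the lower limit of the share of periods in which it is used.

**Theorem 1.** *Fix any $f$ satisfying Assumption 1, any $\lambda>\Delta>0$, and any $0<\varepsilon<\min\{\beta,1-\beta\}$. There are a technology of the form (1), a prior $\pi_0$, and an interval $J$ with $\pi_0(J)\ge1-\varepsilon$ such that, for every $\Phi\in J$, Assumption 2 holds and:*

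*(i) With probability at least $1-\varepsilon$, actions above $1-\varepsilon$ have lower frequency at least $\beta-\varepsilon$, actions below $\varepsilon$ have lower frequency at least $1-\beta-\varepsilon$, beliefs do not converge, and*
$$\liminf_{T\to\infty}\Lambda_T\ge\beta\lambda-\varepsilon .$$

*(ii) An agent who instead believes that his ability is $A+\Delta$ has $\limsup_T\Lambda_T\le\varepsilon$ almost surely.*

Hence HKS's Theorem 1 cannot be extended to underconfidence for any noise distribution. The failure does not rest on an unlikely fundamental, since the prior puts almost all its weight on $J$.

The main difficulty in the proof is that output is strictly concave in effort. An agent who is torn between the two theories chooses partial effort, which generates data favorable to the stable belief. We must show that this happens too rarely to matter, over an infinite horizon. The reason is that a posterior split between distant theories keeps responding strongly to single observations. It therefore seldom lands in the narrow range where partial effort is optimal. Partial effort stays rare because the posterior stays split, and the posterior stays split because partial effort is rare.

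## 4 Limits on the Damage

The next result applies to every technology, and it does not require beliefs or action frequencies to converge.

**Theorem 2.** *Almost surely, $\limsup_{T\to\infty}\Lambda_T\le\Delta+\Delta^*$.*

In the long run the agent overestimates the fundamental. He therefore believes that the truly optimal action would yield at least the maximal output minus $\Delta$. If he prefers an action with loss $\ell$, he must expect at least as much from it, so he overpredicts its output by at least $\ell-\Delta$. Such errors cannot be too large on average, because the theories he acts on must fit the data as well as the true fundamental does. The true fundamental has a cost of at most $D(-\Delta)$ per period.

In two cases the term $\Delta^*$ can be removed.

**Proposition 2.** *If the noise is normal, then $\liminf_{T\to\infty}\Lambda_T\le\Delta$ almost surely.*

With normal noise, a best-fitting theory balances its errors linearly. It gives most weight to high actions, where it overpredicts most. On average, it therefore does not overpredict.

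**Proposition 3.** *Suppose that $Q(e,a,\phi)=a+\phi-L(e-\phi)$, where $L$ is even and strictly convex with $|L'|<1$. Then beliefs converge almost surely to the stable belief, and $\lim_T\Lambda_T<\Delta$.*

This is the technology for which HKS study underconfidence. On bounded intervals, their assumption of convergence is thus correct for every noise distribution.

## 5 The Worst Case

Let $W_f(\Delta)$ be the supremum of all $w$ such that $\liminf_T\Lambda_T\ge w$ has positive probability for some technology, prior and fundamental, when the noise density is $f$.

Our leading asymmetric example is *normal-exponential noise*, $\epsilon_t=sZ_t-(X_t-\mu)$. Here $Z_t$ is standard normal and $X_t$ is an independent exponential setback with mean $\mu$. Up to centering, this is a standard error distribution for production data (Aigner, Lovell and Schmidt, 1977). It satisfies Assumption 1.

**Theorem 3.**

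*(i) For every $f$ and $\Delta$,*
$$\frac{\Delta+\Delta^*}{3}\le\max\Big\{\Delta,\frac{\Delta^*}{2}\Big\}\le W_f(\Delta)\le\Delta+\Delta^* .$$

*(ii) If $f$ is normal, then $W_f(\Delta)=\Delta$.*

*(iii) The supremum of $W_f(\Delta)$ over symmetric $f$ is $2\Delta$.*

*(iv) If $f$ is normal-exponential, then $W_f(\Delta)\ge\mu D(-\Delta)$ for all $\Delta$, and*
$$W_f(\Delta)\sim\frac{\mu\Delta^2}{2s^2}\qquad\text{as }\Delta\to\infty .$$

All the lower bounds come from Theorem 1. They are therefore approached with probability close to one, in environments where equal overconfidence is almost free.

Part (iv) shows that no bound of the form $C\Delta$ holds, even for a single noise distribution. The modest theory must treat the good results of idle periods as luck, and good luck of that size is very unlikely. The rosy theory can treat each failed effort as an ordinary setback. It takes a large amount of wasted effort to restore the balance between them.

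## 6 Related Literature

### 6.1 Underconfidence

The closest paper is HKS, none of whose formal results we contradict. Heidhues, Kőszegi and Strack (2021) prove convergence when the posterior has a one-dimensional summary statistic, as under normal-normal updating. Theorem 1 shows that normal noise alone does not suffice.

Ba (2022) uses the negative feedback created by underconfidence, with finitely many actions, to study whether the bias survives comparison with rival models. Hestermann and Le Yaouanq (2021) show that underconfident agents can remain in poor environments for lack of experimentation, and Jin (2026) obtains a related complacency when the stakes are unknown. Our agent does not settle, and he sees his mistakes contradicted forever. Kaji, Kandori and Yamamoto (2026) relax the agent's certainty about ability, which we retain.

### 6.2 Non-Convergence under Misspecification

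The idea that each of two theories can recommend the action that discredits it is due to Nyarko (1991). It is developed by Fudenberg, Romanyuk and Strack (2017) and, for posterior sampling, by Dai, Chen and Qian (2026). Mixed steady states of this kind are part of the equilibrium concept of Esponda and Pouzo (2016). In our example, a unique pure steady state exists, the prior has full support on an interval, and HKS's monotonicity and concavity conditions hold. To our knowledge, neither such an example nor the bounds on the resulting loss were known.

Three of our tools are borrowed. Lemma 1 is a version, uniform over action rules, of Theorem 1 in Esponda, Pouzo and Yamamoto (2021), which builds on Berk (1966). Proposition 3 applies the contraction of extremal beliefs used by HKS and generalized by Frick, Iijima and Ishii (2023). The proof of Theorem 2 uses the "be the leader" inequality from online learning (Kalai and Vempala, 2005), with a tilt that selects the most optimistic of the well-fitting theories.

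## 7 Conclusion

Negative feedback keeps an underconfident agent's stable belief cheap, but it can also keep him from reaching that belief. What he then loses depends on how readily he attributes disappointments and pleasant surprises to luck.

Three questions remain open. For a general noise distribution, we determine the worst case only within a factor of three. For normal noise, we bound the lower limit of the average loss by $\Delta$, but the upper limit only by $2\Delta$. Finally, we do not treat agents who experiment deliberately.

## A Proofs

### A.1 Auxiliary Results

Write $g=(\log f)'$, and let $C$ denote finite constants that may change from line to line. Log-concavity implies that $f$ is bounded and that $\epsilon_t$ has finite variance. Define
$$k_t(\phi)=\frac1t\sum_{j=1}^tD(r(e_j,\phi)).$$

Suppose $M_t$ is a martingale with $M_0=0$ whose increments have second moments at most $C$. Doob's inequality on the blocks $[2^iT,2^{i+1}T]$ gives
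$$\mathbb P\Big(\sup_{t\ge T}|M_t|/t>\delta\Big)\le\frac{4C}{\delta^2T}. \tag{3}$$

The first lemma does not use the sign of the bias or the optimality of actions.

**Lemma 1.** *For all $\gamma,\varepsilon>0$ there is a $T$ such that, under any rule for choosing actions from past observations, with probability at least $1-\varepsilon$,*
$$\pi_t\{k_t>\min k_t+\gamma\}\le\gamma\quad\text{for all }t\ge T .$$
*The number $T$ depends only on $\gamma$, $\varepsilon$, $f$, $\pi_0$ and a bound on $|r|$ and $|r_\phi|$. In particular, almost surely, $\pi_t\{k_t>\min k_t+\gamma\}\to0$ for every $\gamma>0$.*

*Proof.* The posterior is proportional to $e^{-tu_t}\pi_0$, where
$$u_t(\phi)=\frac1t\sum_{j\le t}\big[\log f(\epsilon_j)-\log f(\epsilon_j-r(e_j,\phi))\big].$$
Since $|g(x)|\le C(1+|x|)$, the $j$th summand and its derivative in $\phi$ are at most $C(1+|\epsilon_j|)$ in absolute value. For fixed $\phi$, the process $t(u_t(\phi)-k_t(\phi))$ is therefore a martingale to which (3) applies.

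Apply (3) also to $\sum_{j\le t}(|\epsilon_j|-\mathbb E|\epsilon_j|)$. With probability tending to one as $T\to\infty$, the functions $u_t$ and $k_t$ are then $C$-Lipschitz for all $t\ge T$. Using a finite grid of fundamentals, we obtain for large $T$ that, with probability at least $1-\varepsilon$,
$$\sup_\phi|u_t(\phi)-k_t(\phi)|\le\gamma/8\quad\text{for all }t\ge T.$$

On this event, $u_t>\min k_t+7\gamma/8$ wherever $k_t>\min k_t+\gamma$. On an interval of fixed length containing a minimizer of $k_t$, we have $u_t\le\min k_t+3\gamma/8$. The prior mass of such intervals is bounded away from zero. The posterior mass in question is thus at most $Ce^{-\gamma t/2}$, which is below $\gamma$ once $T$ is large. $\square$

**Lemma 2.** *(a) There is a $\delta>0$ such that $k_t(\phi)>\min k_t+\delta$ for all $t$ and all $\phi\le\Phi$.*

*(b) Almost surely, $\int r(e_t,\phi)\,d\pi_{t-1}(\phi)\ge\ell(e_t)-\Delta-o(1)$.*

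*Proof.* (a) We have $r(e,\Phi)<0$ for all $e$. By compactness, there is a $\phi'>\Phi$ with $r(e,\phi')<0$ for all $e$. Since $D$ is strictly decreasing on the negative half-line, there is a $\delta>0$ such that, for all $e$ and all $\phi\le\Phi$,
$$D(r(e,\phi))\ge D(r(e,\Phi))>D(r(e,\phi'))+\delta .$$

(b) By (a) and Lemma 1, $\pi_t\{\phi\le\Phi\}\to0$. Let $e^o$ be the truly optimal action. Myopic optimality, $Q_\phi>0$ and $Q_a\le1$ give
$$\int Q(e_t,\tilde a,\phi)\,d\pi_{t-1}\ge\int Q(e^o,\tilde a,\phi)\,d\pi_{t-1}\ge Q(e^o,A,\Phi)-\Delta-o(1).$$
Subtract $Q(e_t,A,\Phi)$ from both sides. $\square$

Along each path, let $\Omega=\{\phi:\liminf_t[k_t(\phi)-\min k_t]=0\}$.

**Lemma 3.** *Almost surely, $\Omega$ is a nonempty compact subset of $(\Phi,\overline\phi]$, and $\pi_t(N)\to1$ for every open set $N\supset\Omega$. Each point of $\Omega$ minimizes $\int D(r(e,\cdot))\,d\sigma(e)$ for some limit point $\sigma$ of the empirical distributions of actions.*

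*Proof.* The functions $k_t-\min k_t$ are uniformly Lipschitz. Hence $\Omega$ is closed and contains every accumulation point of their minimizers. By Lemma 2(a), it lies above $\Phi$.

Outside $N$, these functions exceed some positive constant for all large $t$. Otherwise compactness would produce a point of $\Omega$ outside $N$. Lemma 1 now gives $\pi_t(N)\to1$.

Given $\phi\in\Omega$, take a subsequence along which $k_t(\phi)-\min k_t\to0$ and the empirical distributions converge to some $\sigma$. Along it, $k_t$ converges uniformly to $\int D(r(e,\cdot))\,d\sigma$, which is therefore minimized at $\phi$. $\square$

We also use that, by Assumption 2(iii) and $\tilde a<A$,
$$r_e(e,\phi)=Q_e(e,\tilde a,\phi)-Q_e(e,A,\Phi)\ge0\quad\text{for }\phi\ge\Phi. \tag{4}$$

### A.2 Main Results

**Proof of Proposition 1.** For $\phi\le\Phi$, we have $r(e,\phi)<0$ for all $e$. On $[\Phi,\overline\phi]$, the continuous function $r(e^*(\phi),\phi)$ is strictly increasing, by (4), $r_\phi>0$ and the monotonicity of $e^*$. It is positive at $\overline\phi$ by Assumption 2(iv). So it has a unique zero $\phi_\infty>\Phi$, and
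$$Q(e^*(\phi_\infty),A,\Phi)=\max_eQ(e,\tilde a,\phi_\infty)>\max_eQ(e,\tilde a,\Phi)\ge\max_eQ(e,A,\Phi)-\Delta.\qquad\square$$

**Proof of Theorem 1.** The forecast error under (1), and hence the way the agent updates, does not involve $c$. We may therefore treat the action rule as arbitrary until we choose $c$ in Step 4.

*Step 1: Best fits in the limiting model.* Choose $d,\zeta>0$ such that
$$\lambda-4d>\Delta,\qquad 2\zeta<\varepsilon,\qquad(\beta-\zeta)(\lambda-2d)>\beta\lambda-\varepsilon/2,$$
and set $\theta=\lambda-2d$. Define
$$r_0(e,\phi)=\phi-\Delta-(1-e)S_0(\phi),\qquad h_b(\phi)=(1-b)D(r_0(0,\phi))+bD(r_0(1,\phi)).$$
Explicitly,
$$h_b(\phi)=\begin{cases}D(\phi-\Delta)&\text{if }\phi\le0,\\ (1-b)D(-\Delta)+bD(\phi-\Delta)&\text{if }0\le\phi\le\lambda,\\ (1-b)D(y)+bD(y+\lambda)&\text{if }\phi=\lambda+\Delta+y,\ |y|\le\Delta.\end{cases}$$
The minimum over $\phi\le\lambda$ is $(1-b)D(-\Delta)$. If $b>0$, it is attained only at $\phi=\Delta$. By (2), it exceeds the minimum over $\phi\ge\lambda$ by $G(b)$.

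Let $U=\{\phi>\lambda-d/2\}$ and $V=\{\phi<\Delta+d/2\}$, which are open in $I$. All minimizers of $h_b$ lie in $U$ if $b<\beta$, in $V$ if $b>\beta$, and in $U\cup V$ if $b=\beta$. By compactness there is a $\rho>0$ such that, for all $b\in[0,1]$,
$$\{h_b\le\min h_b+\rho\}\subset\begin{cases}U\cup V&\text{always},\\ U&\text{if }b\le\beta-\zeta,\\ V&\text{if }b\ge\beta+\zeta.\end{cases} \tag{5}$$

*Step 2: Smoothing.* For $0<\gamma\le1/2$, take a smooth $S$ with $S(0)=0$, $0<S'<1$ and $|S-S_0|\le\gamma$. One can convolve $S_0$ with a narrow normal density and subtract the value at zero. Let $J=[-\gamma,\gamma]$. For $\Phi\in J$,
$$r(e,\phi)=\phi-\Delta-(1-e)S(\phi)-\big[\Phi-(1-e)S(\Phi)\big],$$
so $|r-r_0|\le2\gamma$. Put
$$b_t=\frac1t\sum_{j\le t}e_j,\qquad v_t=\frac1t\sum_{j\le t}e_j(1-e_j).$$
The second derivative of $e\mapsto D(r_0(e,\phi))$ lies in $[0,\kappa\lambda^2]$. This function is therefore within $\kappa\lambda^2e(1-e)/2$ of its chord on $[0,1]$. It follows that
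$$\sup_\phi|k_t(\phi)-h_{b_t}(\phi)|\le C_0(v_t+\gamma), \tag{6}$$
where $C_0$ depends only on $f$, $\Delta$ and $\lambda$.

Now fix $\gamma$ so small that
$$\gamma<\min\{d/2,\ \zeta,\ \Delta/2,\ \varepsilon/8,\ \varepsilon/(\lambda+2)\},\qquad(1+10C_0)\gamma\le\rho,$$
$$(1-\gamma)d-\gamma(\lambda+1)\ge d/2,\qquad\max_{|x|\le2\gamma}D(x)<D(\Delta-2\gamma).$$
Fix $S$ accordingly, and fix any prior with a continuous positive density and $\pi_0(J)\ge1-\varepsilon$. Then
$$S-\theta\ge d\text{ on }U,\qquad S-\theta\le-d\text{ on }V,\qquad|S-\theta|\le\lambda+1\text{ on }I. \tag{7}$$
Let $m_t=\int S\,d\pi_t-\theta$ denote the perceived net return to effort.

*Step 3: The agent is rarely close to indifferent.* We claim that for each $p>0$ there is an $\eta\in(0,\gamma]$ such that, for any $\Phi\in J$ and any action,
$$\pi_{t-1}(U\cup V)\ge p\quad\Longrightarrow\quad\mathbb P(|m_t|<\eta\mid\text{history before }t)\le\gamma. \tag{8}$$

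Choose $B$ with $\mathbb P(|\epsilon_t|>B)\le\gamma/2$. If $\epsilon_t=z$, the new posterior $\pi^z$ is proportional to $f(z-r(e_t,\phi))\,\pi_{t-1}$. Let $\psi(z)=\int S\,d\pi^z-\theta$. Differentiating gives
$$\psi'(z)=\operatorname{Cov}_{\pi^z}\big(S(\phi),\,g(z-r(e_t,\phi))\big).$$

We have $r_\phi\ge1-\max_IS'>0$, and $g'$ is continuous and negative. For $|z|\le B$, the function $g(z-r(e_t,\cdot))$ therefore has slope at least some $c_1>0$. Also $\pi^z\ge c_2\pi_{t-1}$ for some $c_2>0$. Neither constant depends on the belief, the action or $\Phi$.

Write the covariance as half the expected product of differences between two independent draws. Using $0<S'<1$ and (7), we obtain
$$\psi'(z)\ge c_1\operatorname{Var}_{\pi^z}(S)\ge c_1\big(c_2pd^2-\psi(z)^2\big)\quad\text{for }|z|\le B.$$
In particular, $\psi$ is nondecreasing on $[-B,B]$. If $\eta^2\le c_2pd^2/2$, then $\{|z|\le B:|\psi(z)|<\eta\}$ is an interval of length at most $4\eta/(c_1c_2pd^2)$. Since $f$ is bounded, this interval has probability at most $\gamma/2$ for small $\eta$. This proves (8).

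*Step 4: The remaining parameters.* Choose $T_0\ge1/\gamma$ large enough for Lemma 1 with parameters $(\gamma,\varepsilon/3)$. Choose it also so that the bound in (3), with $C=1$ and $\delta=\gamma$, is at most $\varepsilon/3$.

With probability at least $1-\varepsilon/3$, the first $T_0$ noise terms lie in a fixed bounded set. On this event, each of the first $T_0$ updates multiplies the density by a factor bounded away from zero. So there is a $p\in(0,1/2]$, independent of the action rule and of $\Phi\in J$, such that $\pi_t(U\cup V)\ge p$ for all $t<T_0$ on this event. Take $\eta$ from Step 3 for this $p$.

Finally, set
$$c(e)=\frac{(\lambda+2)(2e-1)^{2n}+(2e-1)^2}{4n},$$
with $n$ so large that $0\le c\le\eta$ on $[0,1]$ and $|c'|<\eta$ on $[\eta,1-\eta]$.

We verify Assumption 2. Part (i) holds because $Q_e=S-\theta-c'$, $c''>0$ and $c'(1)=-c'(0)>\lambda+1$. Parts (ii) and (iii) hold because $Q_a=1$, $Q_\phi=1-(1-e)S'>0$, $Q_{e\phi}=S'>0$ and $Q_{ea}=0$. Part (iv) holds because $r(e,-2\Delta)<0<\Delta-2\gamma\le r(e,\lambda+2\Delta)$.

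The agent's first-order condition is $c'(e_{t+1})=m_t$. Hence
$$m_t\ge\eta\ \Rightarrow\ e_{t+1}>1-\eta,\qquad m_t\le-\eta\ \Rightarrow\ e_{t+1}<\eta. \tag{9}$$

*Step 5: Partial effort stays rare forever.* Let $Y_t$ be the indicator that both $\pi_{t-1}(U\cup V)\ge p$ and $|m_t|<\eta$. By (8), its conditional mean is at most $\gamma$. By (3) and Step 4, the following three statements hold together with probability at least $1-\varepsilon$:

(a) $\pi_t\{k_t\le\min k_t+\gamma\}\ge1-\gamma$ for all $t\ge T_0$;

(b) $\sum_{j\le t}Y_j\le2\gamma t$ for all $t\ge T_0$;

(c) $\pi_t(U\cup V)\ge p$ for all $t<T_0$.

On this event, we show by induction that $\pi_t(U\cup V)\ge p$ for all $t$. Let $t\ge T_0$, and suppose that the claim holds at all earlier dates. By (9), an action $e_j\in[\eta,1-\eta]$ with $j\le t$ requires $j=1$ or $Y_{j-1}=1$. Therefore
$$\#\{j\le t:\eta\le e_j\le1-\eta\}\le1+2\gamma t\le3\gamma t. \tag{10}$$
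This gives $v_t\le\eta+3\gamma\le4\gamma$. By (6), (a) and $(1+10C_0)\gamma\le\rho$,
$$\pi_t\{h_{b_t}\le\min h_{b_t}+\rho\}\ge1-\gamma. \tag{11}$$
By (5), $\pi_t(U\cup V)\ge1-\gamma\ge p$, which completes the induction. Thus (10) and (11) hold for all $t\ge T_0$.

*Step 6: Frequencies and losses.* Remain on the same event, and let $t\ge T_0$. If $b_t\le\beta-\zeta$, then (5), (7) and (11) give
$$m_t\ge(1-\gamma)d-\gamma(\lambda+1)\ge d/2\ge\eta,$$
so $e_{t+1}>1-\eta>\beta$. In the same way, $b_t\ge\beta+\zeta$ implies $e_{t+1}<\eta<\beta$.

Now $b_{t+1}-b_t=(e_{t+1}-b_t)/(t+1)$. Outside $[\beta-\zeta,\beta+\zeta]$, the sequence therefore moves toward this interval by at least $\zeta/(t+1)$, and no step exceeds $1/(t+1)$. Since the harmonic series diverges, all limit points of $b_t$ lie in the interval.

By (10), the share of actions above $1-\eta$ is at least $b_t-4\gamma$, and the share below $\eta$ is at least $1-b_t-4\gamma$. As $\zeta+4\gamma<\varepsilon$, the claims about frequencies follow. In particular, actions do not converge. The action $(c')^{-1}(m_t)$ is a weakly continuous function of $\pi_t$, so beliefs do not converge either.

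For the loss, note that
$$\ell(e)\ge Q(0,A,\Phi)-Q(e,A,\Phi)\ge e(\theta-\gamma)-\eta.$$
Hence $\liminf_T\Lambda_T\ge(\beta-\zeta)\theta-2\gamma\ge\beta\lambda-\varepsilon$. This proves (i).

*Step 7: The overconfident agent.* His forecast error is $r+2\Delta$. This is at least $\Delta-2\gamma$ for $\phi\ge0$, and at most $2\gamma$ in absolute value at $\phi=-\Delta$. By the choice of $\gamma$ and Lemma 1, $\pi_t\{\phi\ge0\}\to0$ almost surely. Since $S<0$ on negative fundamentals, $\limsup_tm_t\le-\theta<-\eta$. So $e_t<\eta$ eventually.

Because $\theta>\gamma\ge S(\Phi)$ and $0\le c\le\eta$, we have $\ell(e)\le e(\theta+\gamma)+\eta$. His loss is thus eventually at most $(\lambda+2)\eta\le\varepsilon$. This proves (ii). $\square$

**Proof of Theorem 2.** Fix a path on which the almost sure conclusions of Lemmas 1 and 2 hold. Let $K_t=tk_t$ with $K_0=0$, and let $B$ be an upper bound on $D(r)$. Fix $\gamma>0$ and a horizon $T\ge2B/\gamma^2$. For $0\le t\le T$, define
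$$N_t=\min_{\phi\in I}\big[K_t(\phi)-\gamma T\phi\big],$$
and let $\phi_t$ attain the minimum.

*Step 1: The forecast errors of $\phi_t$ bound the loss.* Let $2\le t\le T$. If $\phi>\phi_t+\gamma$, then $K_t(\phi)\ge K_t(\phi_t)+\gamma^2T$. Consequently
$$K_{t-1}(\phi)\ge K_{t-1}(\phi_t)+\gamma^2T-B\ge\min K_{t-1}+\gamma^2T/2.$$
It follows that
$$\pi_{t-1}\{\phi>\phi_t+\gamma\}\le\pi_{t-1}\{k_{t-1}>\min k_{t-1}+\gamma^2/2\}.$$
The right side does not depend on $T$, and it tends to zero by Lemma 1. Since $r$ is bounded, and is increasing and Lipschitz in $\phi$, Lemma 2(b) gives
$$\ell(e_t)\le\Delta+r(e_t,\phi_t)+C\gamma+\delta_t, \tag{12}$$
where $\delta_t\to0$ does not depend on $T$. Enlarging $\delta_1$ makes (12) hold for $t=1$ as well.

*Step 2: These errors are small on average.* We have
$$N_t=K_{t-1}(\phi_t)-\gamma T\phi_t+D(r(e_t,\phi_t))\ge N_{t-1}+D(r(e_t,\phi_t)).$$
Also $N_0=-\gamma T\overline\phi$. Since $-\Delta\le r(e,\Phi)<0$, we have $N_T\le TD(-\Delta)-\gamma T\Phi$. Summing over $t$ and applying Jensen's inequality yields
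$$D\Big(\frac1T\sum_{t\le T}r(e_t,\phi_t)\Big)\le D(-\Delta)+\gamma(\overline\phi-\Phi).$$
Let $x_\gamma$ be the positive number at which $D$ equals the right side. By (12),
$$\limsup_T\Lambda_T\le\Delta+x_\gamma+C\gamma.$$
As $\gamma\to0$, we have $x_\gamma\to\Delta^*$. $\square$

**Proof of Proposition 2.** Let $\phi^+=\max\Omega$, and let $\sigma$ be a limit point associated with it by Lemma 3. Lemmas 2(b) and 3 give
$$\ell(e_t)\le\Delta+r(e_t,\phi^+)+o(1).$$
Averaging along the subsequence that defines $\sigma$, we get
$$\liminf_T\Lambda_T\le\Delta+\int r(e,\phi^+)\,d\sigma.$$

With normal noise, $D$ is a multiple of $x^2$. Since $\phi^+>\underline\phi$ minimizes $\int r^2\,d\sigma$, the left derivative there is nonpositive. That is, $\int r\,r_\phi\,d\sigma\le0$ at $\phi^+$.

Both $r(\cdot,\phi^+)$ and $r_\phi(\cdot,\phi^+)$ are nondecreasing, by (4) and $Q_{e\phi}>0$. Their covariance under $\sigma$ is therefore nonnegative, so
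$$\int r\,d\sigma\int r_\phi\,d\sigma\le\int r\,r_\phi\,d\sigma\le0.$$
As $r_\phi>0$, we conclude that $\int r(e,\phi^+)\,d\sigma\le0$. $\square$

**Proof of Proposition 3.** Here $e^*(\phi)=\phi$. Let $\phi^-=\min\Omega$ and $\phi^+=\max\Omega$. By Lemma 3, every limit point of beliefs is supported on $[\phi^-,\phi^+]$. The optimal action is continuous in the belief, so every limit point of actions lies in this interval. Every $\sigma$ in Lemma 3 is thus supported on it.

Suppose that $r(\phi^-,\phi^+)>0$, where the first argument is the action. By (4), $r(e,\phi^+)>0$ on the whole interval. Lowering $\phi^+$ slightly would then improve the fit under every such $\sigma$, contradicting Lemma 3.

Similarly, suppose that $r(\phi^+,\phi^-)<0$. Then $\phi^-<\overline\phi$ by Assumption 2(iv), and raising $\phi^-$ slightly would improve the fit. Hence
$$r(\phi^-,\phi^+)\le0\le r(\phi^+,\phi^-).$$
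Because $L$ is even, subtracting gives
$$0\ge(\phi^+-\phi^-)-\big[L(\phi^+-\Phi)-L(\phi^--\Phi)\big].$$
Since $|L'|<1$, this forces $\phi^-=\phi^+$, and then $r(\phi^+,\phi^+)=0$. So $\Omega=\{\phi_\infty\}$ and beliefs converge. Proposition 1 bounds the limiting loss. $\square$

**Proof of Theorem 3.** Theorem 1 gives $W_f(\Delta)\ge\lambda\beta(\lambda)$ for all $\lambda>\Delta$. Taking $y=0$ in (2) shows that $G(b)\ge(1-b)D(-\Delta)-bD(\lambda)$. Hence
$$\beta(\lambda)\ge\frac{D(-\Delta)}{D(-\Delta)+D(\lambda)}. \tag{13}$$

(i) The upper bound is Theorem 2. The first inequality holds because $(\Delta+\Delta^*)/3$ is a weighted average of $\Delta$ and $\Delta^*/2$.

Fix $b<1$. At $y=-\Delta$, the function $y\mapsto(1-b)D(y)+bD(y+\Delta)$ has value $(1-b)D(-\Delta)$ and a negative derivative. So $G(b)>0$ for all $\lambda$ close enough to $\Delta$. Therefore $\beta(\lambda)\to1$ as $\lambda\downarrow\Delta$, and $W_f(\Delta)\ge\Delta$.

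If $\Delta^*\le\Delta$, this also gives $W_f(\Delta)\ge\Delta^*/2$. Otherwise take $\lambda=\Delta^*$, for which (13) gives $\beta\ge1/2$.

(ii) This follows from (i) and Proposition 2.

(iii) Symmetry gives $\Delta^*=\Delta$, so $W_f(\Delta)\le2\Delta$.

For the converse, fix $u\in(\Delta/2,\Delta)$ and $\delta\in(0,1)$. Take an even function $H$ with $H(0)=0$ and $H(u)<\delta H(\Delta)$, whose second derivative is continuous and lies between two positive constants. It suffices to make $H''$ very large on a subinterval of $(u,\Delta)$ and on its mirror image.

The density proportional to $e^{-nH}$ is symmetric and satisfies Assumption 1, and its variance tends to zero as $n\to\infty$. Since $H''$ is bounded,
$$D(x)/n=\mathbb E[H(\epsilon_t-x)-H(\epsilon_t)]\to H(x).$$
For large $n$, therefore, $D(u)\le\delta D(\Delta)$. With $\lambda=2u$ and $y=-u$ in (2), we get $G(b)\ge(1-b-\delta)D(\Delta)$. Thus $\beta\ge1-\delta$ and $W_f(\Delta)\ge2u(1-\delta)$. Now let $u\uparrow\Delta$ and $\delta\downarrow0$.

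(iv) Let $\mathcal N$ be the standard normal distribution function. The normal-exponential density is
$$f(x)\propto e^{x/\mu}\,\mathcal N\Big(\frac{\mu-x}{s}-\frac s\mu\Big).$$
The second derivative of $\log\mathcal N$ lies in $(-1,0)$ and tends to $-1$ at $-\infty$. Its first derivative tends to $0$ at $+\infty$. So Assumption 1 holds with $\kappa=1/s^2$. Moreover, $g(x)\to1/\mu$ as $x\to-\infty$, and $g'(x)\to-1/s^2$ as $x\to+\infty$.

We have $D'(x)=\mathbb E\,g(\epsilon_t-x)$ and $D''(x)=-\mathbb E\,g'(\epsilon_t-x)$. Monotone and dominated convergence therefore give
$$D(x)\sim\frac x\mu\quad\text{and}\quad D(-x)\sim\frac{x^2}{2s^2}\qquad\text{as }x\to+\infty.$$
Multiplying (13) by $\lambda$ and letting $\lambda\to\infty$ yields $W_f(\Delta)\ge\mu D(-\Delta)$. As $\Delta\to\infty$, the definition of $\Delta^*$ gives $\Delta^*\sim\mu D(-\Delta)\sim\mu\Delta^2/(2s^2)$. The upper bound $\Delta+\Delta^*$ is thus asymptotic to the lower bound. $\square$
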